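# Deterministic Inference with Kolmogorov–Arnold Networks under Well-Conditioned Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov–Arnold networks with polynomial outer functions have tractable moments when their inputs are independent. We determine the cost of replacing independence by a Gaussian copula whose correlation matrix has bounded condition number. The main tool is a dimension-free inequality: the expectation of a product of univariate functions bounded by one stays bounded by one under complex perturbations of the correlations that are smaller, in operator norm, than the least eigenvalue. Consider a normalized two-block network with $D$ inputs, $Q$ branches and degree $P$, and put $L=\log(8QP/\varepsilon)$. Any fixed moment reduces, up to additive error $\varepsilon$, to polynomially many such expectations. Given one-dimensional leaf integrals, each is computed deterministically in $D^2e^{O(L\log L)}$ operations, even if the correlation matrix is dense. The cost falls to $De^{O(L)}$ for bounded-degree graphical models. It is $De^{O(L^\theta\log L)}$ for fields in $\nu$ space dimensions, with $\theta=\nu/(\nu+1)$ under exponential decay of correlations and $\theta=(\nu-1)/\nu$ for Markov fields on a mesh. For these fields, convergence is faster than every algebraic rate at a cost linear in $D$. Under the Exponential Time Hypothesis, each exponent is optimal up to the factor $\log L$. The upper bounds also cover multivariate normal rectangle probabilities.

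## 1. Introduction

Kolmogorov–Arnold networks (KANs) [1] build multivariate functions from univariate functions and sums. Toscano, Ranftl, Gao, Wang and Karniadakis [2] showed that polynomial outer functions make their statistics tractable. In the resulting TOUCKAN architecture, moments follow from one-dimensional integrals, at a cost linear in the dimension for fixed width and degree. Like deep polynomial chaos expansions [3], the construction assumes independent inputs. Its authors name correlated inputs as a primary extension.

Dependence in uncertainty quantification is commonly modeled by a Gaussian copula [4] or a Gaussian Markov random field [5]. Whitening restores independence, but it mixes the coordinates and destroys the univariate leaves. Exact message passing needs a tree decomposition shared by the surrogate and the input law [6], and its cost is exponential in the cross-section of a mesh. Monte Carlo sampling avoids both difficulties but needs of order $\varepsilon^{-2}$ samples.

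The underlying task is to integrate a product of univariate functions against a correlated Gaussian law. It includes the classical problem of multivariate normal probabilities, which is usually treated by sampling [7] or, for chains, by recursion [8]. The tetrachoric series [9] expands such integrals in the correlations, but it can diverge [10]. For rectangle probabilities, pseudorandom generators give deterministic time $2^{\mathrm{poly}(\log D,1/\varepsilon)}$ without any conditioning assumption [11]. The interpolation method of Barvinok [12] and Patel and Regts [13] is faster on sparse graphs, but it requires a zero-free region, and the integrals needed here can vanish. A related problem for shallow quantum circuits is studied in [14].

We replace zero-freeness by a uniform upper bound. If the marginals are held fixed, the integral remains bounded on a complex neighborhood whose size does not depend on the dimension. Hence $O(\log(1/\varepsilon))$ Taylor coefficients at the independent law determine the answer. No smoothness of the inner functions is needed, and the bound on the condition number can be any constant.

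The contributions are the following.

1. We prove the dimension-free inequality (Theorem 1).
2. We give a deterministic algorithm with cost $D^2(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ for bounded product integrals under any well-conditioned Gaussian law, and transfer it to TOUCKAN moments (Theorems 2 and 3).
3. For well-conditioned sparse models we reduce this cost to $D\varepsilon^{-O(1)}$. For well-conditioned fields on meshes, or with exponentially decaying correlations, we reduce it to $D\varepsilon^{-o(1)}$.
4. Assuming the Exponential Time Hypothesis, we prove lower bounds that match these exponents up to a logarithm (Theorem 4).

## 2. From independent to correlated inputs

A TOUCKAN [2] is a function
$$
f(\mathbf x)=\sum_{q=1}^Q\Phi_q(\xi_q),\qquad \xi_q=\frac1D\sum_{d=1}^D\Psi_{d,q}(x_d).
$$
We allow any measurable inner functions with values in $[-1,1]$. The outer functions are polynomials of degree at most $P$, normalized so that $|\Phi_q|\le1$ on $[-1,1]$. All errors are additive on this scale.

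Under a Gaussian copula, each $x_d$ is a function of $X_d$, where $X\sim N(0,\Sigma)$ and $\Sigma$ has unit diagonal. We absorb these marginal maps into the inner functions. We call $\Sigma$ *well conditioned* if
$$
\kappa^{-1}I\preceq\Sigma\preceq\kappa I \tag{1}
$$
for a fixed constant $\kappa$.

**Definition 1 (Dependence classes).** Fix $\Delta$ and $\nu$. We consider four classes of matrices satisfying (1). In the last two, each coordinate has a given position $p_d\in\mathbb Z^\nu$, each position is used at most $\Delta$ times, and $|\cdot|$ is the maximum norm.

- *Dense:* there is no further assumption.
- *Sparse:* $\Sigma$ or $\Sigma^{-1}$ has at most $\Delta$ nonzero entries per row.
- *Decaying:* $|\Sigma_{ij}|\le\Delta e^{-|p_i-p_j|/\Delta}$.
- *Mesh:* $\Sigma$ or $\Sigma^{-1}$ vanishes at all entries with $|p_i-p_j|>1$.

In the sparse and mesh classes, the sparse matrix is the input.

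Let $\gamma$ be the standard normal law, and let $g_1,\dots,g_D:\mathbb R\to\mathbb C$ be measurable with $|g_d|\le1$. For a complex symmetric matrix $S$ with $\operatorname{Re}S\succ0$, define
$$
Z_S(g)=\int\prod_d g_d(x_d)\,\varphi_S(x)\,dx,\qquad \varphi_S(x)=\det(2\pi S)^{-1/2}e^{-x^\top S^{-1}x/2}.
$$
The function $\varphi_S$ is integrable with Fourier transform $e^{-\omega^\top S\omega/2}$, and $Z_S(g)$ is holomorphic in $S$. In particular $Z_\Sigma(g)=\mathbb E\prod_dg_d(X_d)$.

Put $h_{d,k}=\int g_d\,\mathrm{He}_k\,d\gamma$, where $\mathrm{He}_k$ is the monic Hermite polynomial. The identity $\partial\varphi_S/\partial S_{ij}=\partial_i\partial_j\varphi_S$ for $i\ne j$ gives the Taylor series at $S=I$ in the off-diagonal entries:
$$
Z_S(g)=\sum_m\prod_e\frac{S_e^{m_e}}{m_e!}\prod_dh_{d,m(d)}. \tag{2}
$$
Here $m$ ranges over loopless multigraphs on $\{1,\dots,D\}$, with edge multiplicities $m_e$ and degrees $m(d)$. This is the tetrachoric series [9]. Bounding its terms one at a time gives estimates that grow with $D$. The following theorem accounts for their cancellations.

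**Theorem 1 (Dimension-free bound).** *Let $\Sigma\succeq\lambda I$ be a correlation matrix. Let $K$ be complex symmetric with zero diagonal and operator norm $\|K\|<\lambda$. If all $|g_d|\le1$, then*
$$
|Z_{\Sigma+K}(g)|\le1 .
$$
*For $\Sigma=I$, $\lambda=1$ and $a_d^2=1-|h_{d,0}|^2$, one has the stronger bound*
$$
|Z_{I+K}(g)|^2\le\prod_d\big(1-(1-\|K\|)a_d^2\big). \tag{3}
$$

The proof is in Appendix A. If $\rho=\|\Sigma-I\|<1$, Cauchy's estimate shows that the degree-$j$ part of (2) has modulus at most $\rho^j$ in every dimension. The zero diagonal is essential. For $\Sigma=I$ and $K=i\tau I$, the supremum over $g$ is $(1+\tau^2)^{D/4}$.

## 3. Method

From here on, constants may depend on $\kappa,\Delta,\nu$ and the order of the moment. They never depend on $D,Q,P,\varepsilon$ or the univariate functions.

### 3.1. Reduction to product integrals

An exponential of $\xi_q$ is a product of univariate functions. We therefore expand the outer functions in exponentials with bounded coefficients.

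**Lemma 1.** *Let $\Phi$ have degree at most $P$ and satisfy $|\Phi|\le1$ on $[-1,1]$. For $0<\eta<1$ there are $N=O(P^2\log(2P/\eta))$ and coefficients $|c_l|\le3$ such that*
$$
\Big|\Phi(t)-\sum_{|l|\le N}c_le^{i\pi lt/2}\Big|\le\eta\qquad(|t|\le1).
$$

*Proof.* On $I'=[-1-P^{-2},1+P^{-2}]$, Chebyshev's extremal inequality gives $|\Phi|\le\cosh\sqrt2<3$. Markov's inequality then gives $|\Phi^{(j)}|\le3P^{2j}$ on $I'$.

Convolve the indicator of $[-1-\frac12P^{-2},1+\frac12P^{-2}]$ with $J\ge2$ centered uniform densities of width $P^{-2}/J$. The result $\chi$ equals one on $[-1,1]$ and is supported in $I'$. It satisfies $\|\chi^{(j)}\|_\infty\le(2JP^2)^j$ for $j\le J$.

The Fourier coefficients of $\chi\Phi$ on $[-2,2]$ therefore obey $|c_l|\le3\min\{1,(3JP^2/|l|)^J\}$. Their tail beyond $N=9JP^2$ is at most $108P^23^{-J}$. Take $J=O(\log(2P/\eta))$. ∎

### 3.2. Continuation from independence

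We join $S(0)=I$ to $S(1)=\Sigma$ by a holomorphic path of symmetric matrices with unit diagonal. Each of the following paths satisfies the hypothesis of Theorem 1 throughout a complex $\delta$-neighborhood of $[0,1]$, for a constant $\delta>0$.

*Linear path.* In the dense class, and when $\Sigma$ itself is the sparse input, take $S(z)=I+z(\Sigma-I)$. For $t\in[0,1]$ we have $S(t)\succeq\kappa^{-1}I$ and $\|S(z)-S(t)\|\le\kappa|z-t|$. Thus $\delta=1/(2\kappa^2)$ suffices.

*Graded path.* In the decaying class, take
$$
S(z)_{ij}=z^{\max\{1,\lceil|p_i-p_j|/r_0\rceil\}}\,\Sigma_{ij}\qquad(i\ne j).
$$
For $|z|\le2$, its difference from the linear path has absolute row sums at most
$$
\sum_{\ell>r_0}\Delta^2(2\ell+1)^\nu\,2^{\ell/r_0+2}e^{-\ell/\Delta}.
$$
A large constant $r_0$ makes this smaller than $1/(4\kappa)$, so the same $\delta$ works.

*Precision path.* When $\Sigma^{-1}$ is the sparse input, write $\Sigma^{-1}=\Lambda(I-B)\Lambda$, where $\Lambda$ is positive diagonal and $B$ has zero diagonal. Set
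$$
R(z)=(I-zB)^{-1},\qquad s_d(z)=R(z)_{dd},\qquad S(z)_{ij}=\frac{R(z)_{ij}}{\sqrt{s_i(z)}\sqrt{s_j(z)}} .
$$
For $t\in[0,1]$, the spectrum of $R(t)$ lies in $[\kappa^{-2},\kappa^2]$, so $S(t)\succeq\kappa^{-4}I$. By the Neumann series, $R$ and hence $S$ are holomorphic and Lipschitz in operator norm near $[0,1]$. The neighborhood and the Lipschitz constant depend only on $\kappa$, which provides $\delta$.

Let $Z_j$ be the $j$th Taylor coefficient at zero of $Z(z)=Z_{S(z)}(g)$.

**Lemma 2.** *There are numbers $|b_{n,j}|\le C^n$, computable in $n^{O(1)}$ operations, with*
$$
\Big|Z_\Sigma(g)-\sum_{j\le n}b_{n,j}Z_j\Big|\le Ce^{-cn}.
$$

*Proof.* By [12, Lemma 2.2.3], for each $\delta>0$ there is a polynomial $\phi$ with $\phi(0)=0$ and $\phi(1)=1$ that maps a closed centered disc of radius greater than one into the $\delta$-neighborhood of $[0,1]$. Theorem 1 gives $|Z\circ\phi|\le1$ on this disc. The degree-$n$ Taylor polynomial of $Z\circ\phi$, evaluated at one, therefore has error at most $Ce^{-cn}$. It has the stated form with $b_{n,j}=\sum_{l\le n}[z^l]\phi(z)^j$. ∎

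### 3.3. Coefficients from leaf integrals

For all three paths, $Z(z)$ is an explicit scalar power series times a sum
$$
H=\sum_m\prod_e\frac{\vartheta_e^{m_e}}{m_e!}\prod_dw_{d,m(d)}, \tag{4}
$$
in which every edge weight $\vartheta_e$ is divisible by $z$. For the linear and graded paths, this is (2).

For the precision path and small real $z$,
$$
Z(z)=\det(I-zB)^{1/2}\int e^{z\sum_{i<j}B_{ij}x_ix_j}\prod_dg_d\big(x_d/\sqrt{s_d}\big)\,d\gamma^{\otimes D}.
$$
Expanding the exponential gives (4) with $\vartheta_e=zB_e$ and
$$
w_{d,k}=s_d^{(k+1)/2}\int y^kg_d(y)e^{-(s_d-1)y^2/2}\,d\gamma(y).
$$
Modulo $z^{n+1}$, the series $s_d$ and $\det(I-zB)^{1/2}$ are determined by the entries $(B^j)_{dd}$ with $j\le n$. Each such entry involves only the ball of radius $n$ around $d$ in the graph of $B$. This ball has at most $C^n$ vertices in the sparse class and $O(n^\nu)$ in the mesh class.

In every case, $Z_0,\dots,Z_n$ depend on $g$ only through the *leaf integrals* $\int y^kg_d\,d\gamma$ with $k\le3n$. Direct summation of (4) would cost $D^{O(n)}$. Appendices B and C remove the dependence of this exponent on $n$.

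## 4. Results

### 4.1. Deterministic inference

We count arithmetic operations, comparisons and square roots on real data. One-dimensional integrals, namely the leaf integrals and the coefficients of Lemma 1, are supplied as input. Remark 1 treats finite precision.

| Class | Cost $T(D,L)$ | Exponent $\theta$ |
|---|---|---|
| Dense | $D^2\exp(CL\log L)$ | $1$ |
| Sparse | $D\exp(CL)$ | $1$ |
| Decaying in $\mathbb Z^\nu$ | $D\exp(CL^{\nu/(\nu+1)}\log L)$ | $\nu/(\nu+1)$ |
| Mesh in $\mathbb Z^\nu$ | $D\exp(CL^{(\nu-1)/\nu}\log L)$ | $(\nu-1)/\nu$ |

*Table 1. Costs under the conditioning assumption (1).*

**Theorem 2 (Product integrals).** *For each class in Definition 1, a deterministic algorithm computes $\mathbb E\prod_dg_d(X_d)$, for any measurable $|g_d|\le1$, to additive error $\varepsilon\in(0,1)$ in $T(D,L)$ operations. Here $L=\log(8/\varepsilon)$, and $O(L)$ leaf integrals are used per coordinate.*

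*Proof.* Apply Lemma 2 with $n=O(L)$. Appendix B computes $Z_0,\dots,Z_n$ for the three structured classes. Appendix C computes them to sufficient accuracy for the dense class. ∎

Indicators of intervals give the same bounds for multivariate normal rectangle probabilities.

**Theorem 3 (TOUCKAN moments).** *Fix an integer $r\ge1$ and a class in Definition 1. For every normalized TOUCKAN, $\mathbb E f^r$ can be computed deterministically to additive error $\varepsilon\in(0,1)$ in*
$$
(QP^2L)^r\,T(D,L)
$$
*operations, where $L=\log(8QP/\varepsilon)$. The bound with $r=2$ also holds for the variance.*

*Proof.* Apply Lemma 1 to each outer function with $\eta=\varepsilon/(2r(2Q)^r)$. The resulting function $\tilde f$ satisfies $|f^r-\tilde f^r|\le\varepsilon/2$. Its $r$th power is a sum of $O((QP^2L)^r)$ products of unimodular univariate functions, with coefficients at most $3^r$. It suffices to evaluate each product to error $e^{-O(L)}$ by Theorem 2. For the variance, compute $\mathbb Ef^2$ to error $\varepsilon/2$ and $\mathbb Ef$ to error $\varepsilon/(6Q)$. ∎

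**Remark 1 (Finite precision).** For $j\le n$, the coefficient $Z_j$ is a sum of $(Dn)^{O(n)}$ monomials in the data. In each monomial, all but $O(n)$ factors are means $h_{d,0}$ of modulus at most one. Rounding the data to $O(n\log(Dn))$ bits is therefore sufficient. In Appendix C, the $a_d$ may be replaced by rational upper bounds within $1/D$. After rounding, the only divisions are by constants, integers and rounded means, and all intermediate numbers have $\mathrm{poly}(D,n)$ bits. The algorithms thus run on a Turing machine with polynomial overhead whenever the one-dimensional integrals can be computed in polynomial time.

### 4.2. Optimality

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ [15].

**Theorem 4 (Lower bounds).** *Assume ETH. Fix $\kappa>1$ and $\nu\ge1$, with $\nu\ge2$ in the mesh class, and let $\Delta$ be sufficiently large in terms of $\nu$. For each class in Table 1, no algorithm computes $\mathbb Ef$ to additive error $\varepsilon$ for all normalized TOUCKANs in time*
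$$
\mathrm{poly}(D,Q,P)\cdot\exp\big(o(L^\theta)\big),\qquad L=\log(8QP/\varepsilon).
$$
*This holds for explicitly given, continuous, piecewise analytic inner functions whose leaf integrals are computable in polynomial time.*

The proof is in Appendix D. Since $\kappa$ may be arbitrarily close to one, even weak dependence on a planar mesh rules out time polynomial in $D,Q,P$ and $\log(1/\varepsilon)$ under ETH. Table 1 also separates two models of short-range dependence. Exponential decay in $\nu$ dimensions has the same exponent as the Markov property in $\nu+1$ dimensions.

## 5. Summary

Deterministic inference for TOUCKANs extends from independent inputs to every well-conditioned Gaussian copula, and it still requires only one-dimensional integrals. The cost is at most quadratic in the number of inputs. Its dependence on the accuracy is set by the geometry of the correlations, with exponents that are optimal under ETH up to a logarithm.

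The results are asymptotic and concern additive error. The continuation in Lemma 2 makes the constants grow rapidly with $\kappa$, and we make no claim about practical running times. In the dense and sparse classes the gain over sampling is determinism, while in the two spatial classes the convergence rate also improves. It remains open whether the factor $\log L$ can be removed in the dense class and whether (1) can be relaxed.

## Appendix A. Proof of Theorem 1

We use a case of the Gaussian Hölder inequality of Chen, Dafnis and Paouris [16] and include a short proof.

**Lemma 3.** *Let $V=(V_1,\dots,V_D)$ be a centered Gaussian vector divided into blocks, with $\operatorname{Cov}V\preceq2\operatorname{diag}(\operatorname{Cov}V_1,\dots,\operatorname{Cov}V_D)$. Then, for measurable $F_d$,*
$$
\mathbb E\prod_d|F_d(V_d)|\le\prod_d\big(\mathbb E|F_d(V_d)|^2\big)^{1/2}.
$$

*Proof.* By truncation, assume that each $|F_d|$ is bounded above and away from zero. Let $V(t)$ be a Brownian motion with $V(1)=V$, and put $M_d(t)=\mathbb E[\,|F_d(V_d)|^2\mid\mathcal F_t]$. This is a smooth function of $t<1$ and $V_d(t)$. Hence $dM_d=M_d\,dN_d$, where $N_d$ is a stochastic integral against $V_d$ alone.

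By Itô's formula, the relative drift of $\prod_dM_d^{1/2}$ is
$$
\tfrac18\,d\Big\langle\sum_dN_d\Big\rangle-\tfrac14\sum_dd\langle N_d\rangle .
$$
The covariance assumption makes this nonpositive. The product is thus a bounded supermartingale, and the claim follows by comparing times zero and one. ∎

*Proof of Theorem 1.*

**Step 1 (a complex Gaussian vector).** Let $\rho=\|K\|$. Take a Takagi factorization $K=U\operatorname{diag}(k_j)U^\top$, with $U$ unitary and $0\le k_j\le\rho$. Set $W=U\zeta$, where
$$
\zeta_j=\sqrt{(\rho+k_j)/2}\;N_j+i\sqrt{(\rho-k_j)/2}\;N_j'
$$
and the $N_j,N_j'$ are independent standard normals. Then $\mathbb EWW^\top=K$ and $\mathbb EWW^*=\rho I$.

As a vector in $\mathbb R^{2D}$, $W$ has covariance at most $\rho I$. Since $K_{dd}=0$, each $W_d$ is rotation invariant, with covariance $(\rho/2)I_2$. Lemma 3 therefore applies to the blocks $W_d$.

**Step 2 (representation).** Let $Y\sim N(0,\Sigma-\lambda I)$ be independent of $W$. Define the entire functions
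$$
G_d(w)=(2\pi\lambda)^{-1/2}\int g_d(x)e^{-(x-w)^2/(2\lambda)}\,dx .
$$
Because $\rho<\lambda$,
$$
\mathbb E\int|\varphi_{\lambda I}(x-Y-W)|\,dx=\mathbb E\,e^{|\operatorname{Im}W|^2/(2\lambda)}<\infty .
$$
The function $x\mapsto\mathbb E\varphi_{\lambda I}(x-Y-W)$ has Fourier transform $e^{-\omega^\top(\Sigma+K)\omega/2}$, so it equals $\varphi_{\Sigma+K}$. Fubini's theorem gives
$$
Z_{\Sigma+K}(g)=\mathbb E\prod_dG_d(Y_d+W_d).
$$

**Step 3 (one coordinate).** This step is the Segal–Bargmann isometry [17]. Fix $y\in\mathbb R$, and let $c_k$ be the coefficients of $g_d(y+\sqrt\lambda\,\cdot)$ in the orthonormal basis $\mathrm{He}_k/\sqrt{k!}$. Then $\sum_k|c_k|^2\le1$, and the Hermite generating function gives
$$
G_d(y+w)=\sum_kc_k\frac{(w/\sqrt\lambda)^k}{\sqrt{k!}} .
$$
The powers of $W_d$ are orthogonal, with $\mathbb E|W_d|^{2k}=k!\rho^k$. Hence
$$
\mathbb E|G_d(y+W_d)|^2=\sum_k|c_k|^2(\rho/\lambda)^k\le1. \tag{5}
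$$

**Step 4 (assembly).** Condition on $Y$ and apply Lemma 3 and (5). This proves the first bound. If $\Sigma=I$ and $\lambda=1$, then $Y=0$ and $c_0=h_{d,0}$. The sum in (5) is then at most $|c_0|^2+\rho(1-|c_0|^2)$, which proves (3). ∎

## Appendix B. Sparse and spatial dependence

We evaluate (4) modulo $z^{n+1}$. We may assume that all $h_{d,0}\ne0$. Otherwise, replace each offending $g_d$ by $(1-\eta)g_d+\eta$ with $\eta=\varepsilon/(4D)$. This changes $Z_\Sigma(g)$ by at most $\varepsilon/2$.

### B.1. Connected clusters

The following is the classical linked-cluster identity, used algorithmically in [13].

Partition the coordinates into *cells*. Call an edge *crossing* if it joins different cells, and call those cells adjacent. For a set $U$ of cells, let $H_U$ be the sum (4) restricted to their coordinates. Put $\widehat H_U=H_U/\prod_{c\in U}H_{\{c\}}$, and omit $U$ when it contains all cells.

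**Lemma 4.** *Suppose that the weights lie in a commutative $\mathbb C$-algebra, that each $H_{\{c\}}$ is invertible, and that any product of $k+1$ crossing weights is zero. Then*
$$
\log\widehat H=\sum_{\substack{V\text{ connected}\\ |V|\le k+1}}\ \sum_{U\subseteq V}(-1)^{|V\setminus U|}\log\widehat H_U .
$$

*Proof.* Treat the crossing weights as indeterminates. Then $\widehat H_U$ is obtained from $\widehat H$ by setting to zero those not contained in $U$. The inner sum therefore selects the monomials of $\log\widehat H$ whose edges touch exactly the cells of $V$.

Suppose that the edges of a monomial split into two nonempty groups touching disjoint sets of cells. When all other indeterminates are set to zero, $\widehat H$ factorizes, so this monomial does not occur in the logarithm. Every monomial that does occur has connected $V$ and degree at least $|V|-1$. ∎

In a graph of maximum degree $b\ge2$, the connected sets of size at most $k+1$ through a given vertex can be listed in $b^{O(k)}$ steps. Indeed, each is covered by a walk of length at most $2k$.

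### B.2. The sparse class

Take single coordinates as cells, work in $\mathbb C[z]/(z^{n+1})$, and put $k=n$. Lemma 4 has at most $DC^n$ terms. Each set $U$ spans at most $\Delta(n+1)$ edges, so it supports at most $2^{\Delta(n+1)+n}$ multigraphs with at most $n$ edges. Direct summation gives the total cost $De^{O(n)}$.

### B.3. The decaying and mesh classes

We use shifted grids [18], an idea also used for exact lattice counting in [19]. Put $r_0=1$ in the mesh class. In both classes an edge of length $\ell$ carries a power of $z$ of degree at least $\ell/r_0$. Every contributing multigraph therefore has total length at most $r_0n$.

**Step 1 (choosing a grid for each coefficient).** Fix an integer $s\le n$. For $a=1,\dots,s$, partition $\mathbb Z^\nu$ into cubes of side $s$, shifted by $(a,\dots,a)$. An edge of length $\ell$ is crossing for at most $\nu\ell$ values of $a$.

Multiply $\vartheta_e$ by a new variable $y_a$ for each grid $a$ that $e$ crosses. In every monomial of the modified $H$, the exponents of $y_1,\dots,y_s$ are at most $n$ and have sum at most $\nu r_0n$. One of them is thus at most $k=\lfloor\nu r_0n/s\rfloor$.

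It follows that every coefficient of $H$ can be read from its image in at least one of the algebras
$$
\mathcal R_a=\mathbb C[z,y_1,\dots,y_s]\big/\big(z^{n+1},y_1^{n+1},\dots,y_s^{n+1},y_a^{k+1}\big).
$$
We compute these $s$ images, recover $H$, and set all $y_a=1$. An operation in $\mathcal R_a$ costs $n^{O(s)}$.

**Step 2 (clusters of cubes).** In $\mathcal R_a$, apply Lemma 4 with the cubes of grid $a$ as cells. Each $H_{\{c\}}$ has nonzero constant term and is invertible. Each cell has $n^{O(1)}$ neighbors, so there are $Dn^{O(k)}$ terms.

To compute $H_U$, enumerate the $n^{O(k)}$ multisets of at most $k$ crossing edges inside $U$. Once this multiset is fixed, the sum factorizes over the cubes.

**Step 3 (one cube).** Process the internal edges one at a time, recording the degree accumulated at each vertex. This dynamic program has at most $(n+1)^{\Delta s^\nu}$ states.

In the mesh class, sweep the cube slice by slice. When all edges at a vertex have been processed, multiply by its weight and discard its degree. Only two slices are active at a time, so $(n+1)^{2\Delta s^{\nu-1}}$ states suffice.

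**Step 4 (cost).** The decaying class costs $Dn^{O(n/s+s^\nu)}$, and we take $s=\lceil n^{1/(\nu+1)}\rceil$. For $\nu\ge2$, the mesh class costs $Dn^{O(n/s+s^{\nu-1})}$, and we take $s=\lceil n^{1/\nu}\rceil$. For a mesh with $\nu=1$, one sweep over all coordinates costs $Dn^{O(1)}$. These are the bounds in Table 1. ∎

## Appendix C. Dense dependence

By Lemma 2, it suffices to compute each $Z_j$, $j\le n$, to error $e^{-C_0n}$ for a large constant $C_0$. We do this in $D^2n^{O(n)}$ operations. Put $K=(\Sigma-I)/\kappa$, so that $\|K\|\le1$.

**Step 1 (bounded total variance).** Apply (3) on the circle $|z|=1/(2\kappa)$. Cauchy's estimate gives
$$
|Z_j|\le(2\kappa)^j\exp\Big(-\frac14\sum_da_d^2\Big).
$$
If $\sum_da_d^2>A:=C_1n$ for a large constant $C_1$, we return zero. We may thus assume $\sum_da_d^2\le A$. A similar division into large and small variance is used for independent variables in [20].

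**Step 2 (diagrams).** Call $d$ *heavy* if $a_d^2>1/2$, and *light* otherwise. There are at most $2A$ heavy coordinates. Light coordinates satisfy $|h_{d,0}|^2\ge1/2$. Bessel's inequality gives $|h_{d,k}|\le\sqrt{k!}\,a_d$ for all $d$ and $k\ge1$.

Factor the product of the light means, which has modulus at most one, out of (2). A multigraph with at most $n$ edges touches $v\le2n$ light coordinates. Up to the $v!$ orderings of those coordinates, it is specified by two pieces of data:

- a multigraph on the heavy coordinates and $v$ placeholders, for which there are $n^{O(n)}$ choices;
- an injective assignment of light coordinates to the placeholders.

Remove the injectivity constraint by Möbius inversion over partitions of the placeholders. The absolute values of the Möbius coefficients sum to $v!$. Merging two adjacent placeholders gives zero, because $K_{dd}=0$.

Hence $Z_j$ is an explicit linear combination of $n^{O(n)}$ sums
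$$
\mathcal T=\sum_{i:V(\Gamma)\to\{1,\dots,D\}}\ \prod_{x\in V(\Gamma)}b_x(i_x)\prod_{xy\in E(\Gamma)}K_{i_xi_y}, \tag{6}
$$
with coefficients of modulus $n^{O(n)}$. Here $\Gamma$ is a loopless multigraph with at most $n$ edges and no isolated vertices, and $|b_x(d)|\le a_d$. A heavy coordinate $d$ of positive degree appears as a vertex with $b_x=a_d\mathbf 1_{\{d\}}$. Factorials, powers of $\kappa$ and $\sqrt2$, and the means of untouched heavy coordinates are absorbed into the coefficients.

**Step 3 (an operator bound).** We follow the method of Mingo and Speicher [21]. Order the vertices of $\Gamma$ and direct every edge forward. Then $\mathcal T$ is a composition of linear maps, each tensored with identities. An edge applies $K$, and a vertex with $\alpha$ incoming and $\beta$ outgoing edges applies
$$
\sum_db_x(d)\,e_d^{\otimes\beta}\big(e_d^{\otimes\alpha}\big)^\top .
$$
This map has norm $\|b_x\|_\infty$ if $\alpha,\beta\ge1$, and norm $\|b_x\|_2\le\sqrt A$ otherwise. Call a vertex of the first kind *interior*. Then
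$$
|\mathcal T|\le A^n\prod_{x\text{ interior}}\|b_x\|_\infty. \tag{7}
$$

A *block* of $\Gamma$ is a maximal connected subgraph without a cut vertex. For any two vertices $s\ne t$ of a block, its vertices can be ordered from $s$ to $t$ so that every other vertex has both an earlier and a later neighbor in the block. This is the $st$-numbering theorem [22], applied after adding the edge $st$. Extending this order to $\Gamma$ makes all vertices of the block other than $s,t$ interior.

**Step 4 (discarding expensive terms).** Fix an integer $J$. Give coordinate $d$ level $l<J$ if $2^{-l-1}<a_d\le2^{-l}$, and level $J$ if $a_d\le2^{-J}$. Level $l<J$ contains at most $4^{l+1}A$ coordinates. Split (6) into at most $(J+1)^{2n}$ parts by prescribing the level $l_x$ of each $i_x$. Each part again has the form (6), with $\|b_x\|_\infty\le2^{-l_x}$.

Define the *load* of a block as the sum of its levels after omitting the two largest. If some block has load at least $J$, Step 3 bounds the part by $A^n2^{-J}$, and we discard it.

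Otherwise every block has at most $D^2\,4^J(4A)^{2n}$ admissible assignments. We then evaluate the part exactly along the tree of blocks. For a leaf block, enumerate its assignments, accumulate the results in a vector indexed by the label of its cut vertex, and multiply this vector into the weight of that vertex. Remove the block and repeat. The last block of each component is summed directly, and the values of the components are multiplied.

**Step 5 (assembly).** The discarded parts contribute at most $n^{O(n)}(J+1)^{2n}A^n2^{-J}$. This is below $e^{-C_0n}$ for $J=\lceil C_2n\log n\rceil$ with $C_2$ large. The total work is $D^2n^{O(n)}$. ∎

## Appendix D. Proof of Theorem 4

Start from a formula with $N$ clauses of three literals each. Introduce one Boolean *spin* for each occurrence of a variable. Link the occurrences of each variable by a chain of equality constraints, and add one constraint for each clause. Every constraint involves at most three spins, and every spin lies in at most three constraints. Steps 1–3 apply to any system with these two properties. Let $D$ be its total number of spins and constraints.

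**Step 1 (the input law).** Fix $0<\beta<1/8$. For each constraint $c$, assign the weights $b_{cv}=\beta,2\beta,4\beta$ to its spins $v$ in order, and put $b_{cv}=0$ for all other spins. Take independent standard normals $X_c,N_v$ and define
$$
X_v=\tau_vN_v+\sum_cb_{cv}X_c,\qquad\tau_v^2=1-\sum_cb_{cv}^2 .
$$
The joint covariance $\Sigma$ has unit diagonal and $\|\Sigma-I\|=O(\beta)$, so (1) holds for small $\beta$. Both $\Sigma$ and $\Sigma^{-1}$ are supported on pairs at distance at most two in the incidence graph of spins and constraints.

**Step 2 (exact constraints).** Set
$$
g_v(x)=1+\tfrac12e^{ix},\qquad g_c(x)=e^{i\Omega x}+\sum_{l=0}^7\alpha_{c,l}\,e^{-i\beta lx}.
$$
For $j=0,\dots,7$,
$$
\mathbb E\big[g_c(X_c)e^{i\beta jX_c}\big]=e^{-(\Omega+\beta j)^2/2}+\sum_l\alpha_{c,l}\,e^{-\beta^2(j-l)^2/2}. \tag{8}
$$
The $8\times8$ matrix in (8) is positive definite for $\beta>0$, and its determinant is analytic in $\beta$. Its inverse therefore has norm $\beta^{-O(1)}$.

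Put $\Omega=C_3\log(1/\beta)$ and $\eta=e^{-\Omega}$. Choose $\alpha_c$ so that (8) equals $\eta$ when the binary digits of $j$ satisfy $c$, and zero otherwise. For a large absolute constant $C_3$, we have $\sum_l|\alpha_{c,l}|\le1/2$.

Expanding the factors $g_v$ and using independence gives
$$
\mathbb E\prod_dg_d(X_d)=\eta^{\#\text{constraints}}\sum_{\sigma\text{ satisfying}}\ \prod_v\big(\tfrac12e^{-\tau_v^2/2}\big)^{\sigma_v}.
$$
This is zero if the system is unsatisfiable and at least $\varepsilon_0=(\eta/4)^D$ otherwise.

**Step 3 (conversion to a TOUCKAN).** Each $g_d$ has the form $1+r_d(x)$ or $e^{i\Omega x}(1+r_d(x))$, with $|r_d|\le1/2$. In the factor $e^{i\Omega x}$, clip $x$ to $[-D\Omega,D\Omega]$. The expectation changes by at most $4De^{D-D^2\Omega^2/2}=o(\varepsilon_0)$. The product now equals $e^{u+iv}$, where $u$ and $v$ are sums of real univariate functions bounded by $1$ and $O(D\Omega^2)$, respectively.

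Approximate $e^{u-D}$ by a Taylor polynomial in $u/D$ and apply Lemma 1. Within $e^{-D}\varepsilon_0/10$, this writes $e^{-D}\operatorname{Re}e^{u+iv}$ as
$$
\sum_l\operatorname{Re}\big(c_l\,e^{i(\pi lu/(2D)+v)}\big),
$$
with $\mathrm{poly}(D\Omega)$ terms and bounded coefficients. Each phase equals $M\xi_l$, where $M=\mathrm{poly}(D\Omega)$ and $\xi_l$ is an average of univariate functions bounded by one.

Replace each sinusoid by a Taylor polynomial of degree $\mathrm{poly}(D\Omega)$, with total error at most $e^{-D}\varepsilon_0/10$, and divide by an absolute constant. The result is a normalized TOUCKAN with $Q,P\le\mathrm{poly}(D\Omega)$. Its mean, computed to error $e^{-O(D\Omega)}$, decides satisfiability. Thus
$$
L=O\big(D\log(1/\beta)\big).
$$
The inner functions are elementary and continuous. Each of their at most three pieces extends analytically to a strip of width at least $c/\Omega$. Composite Gaussian quadrature therefore gives the leaf integrals used in Theorem 3 to $b$ bits in time $\mathrm{poly}(D\Omega,b)$.

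**Step 4 (geometry).**

*Dense and sparse classes.* Take $\beta$ to be a small constant. Then $D=O(N)$ and $L=O(N)$.

*Decaying class.* Place the $D=O(N)$ coordinates at distinct points of a cube of side $s=\lceil D^{1/\nu}\rceil$. Take $\beta$ to be a small constant times $e^{-s}$. Every off-diagonal entry of $\Sigma$ is then at most $e^{-s}$, so the decay condition holds. Here $L=O(N^{(\nu+1)/\nu})$.

*Mesh class.* We embed the constraints in a grid, as in the lower bounds of [23]. Let $s=\lceil(3N)^{1/(\nu-1)}\rceil$, and fix a Hamiltonian path of the grid $\{1,\dots,s\}^{\nu-1}$. Arrange the occurrences along this path in two ways, first grouped by variable and then grouped by clause. Every permutation of this grid can be carried out in $O(s)$ rounds of disjoint exchanges between neighbors [24].

Use the round number as the last spatial coordinate. Replace each occurrence by one spin per round, with equality constraints along its route from the first arrangement to the second. Impose the chains of equalities on the bottom face and the clauses on the top face.

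Each constraint can be placed within distance one of its spins, with a bounded number of coordinates at each point. After replacing $p_d$ by $\lfloor p_d/2\rfloor$, both $\Sigma$ and $\Sigma^{-1}$ satisfy the mesh condition. With constant $\beta$, we have $L=O(D)=O(N^{\nu/(\nu-1)})$.

In every case $L^\theta=O(N)$ and $D,Q,P\le\mathrm{poly}(N)$. An algorithm with the stated running time would therefore decide the formula in time $2^{o(N)}$, contradicting ETH. ∎
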